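# A short proof of the risk bounds for Lévy processes observed at arbitrary frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kappus and Reiß gave convergence rates for a minimum-distance estimator of the characteristics of a Lévy process, observed up to time $T$ at a distance $\Delta$ which is fixed or tends to zero. Their assumptions are a finite moment of order greater than four and an exponential or polynomial lower bound on the characteristic function. We give an elementary proof of these upper bounds, in expectation and not only in probability. An average over a Gamma variable and Jensen's inequality take the place of empirical process theory.

## 1 Introduction

Inference for a discretely observed Lévy process depends strongly on the observation distance $\Delta$. For small $\Delta$ the large increments essentially reveal the jumps [5]. For fixed $\Delta$ one has to solve a problem of deconvolution type, for which Neumann and Reiß [9] constructed a minimum-distance estimator. Kappus and Reiß [8] adapted that estimator to variable $\Delta$. Their main result, [8, Theorem 3.2], bounds its error in terms of both $\Delta$ and the time horizon $T$.

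The proof in [8] has two parts. The first is a weighted uniform bound for the empirical characteristic function, which goes back to [9] and was extended to several dimensions in [11]. It is obtained in [8] from a bracketing construction, the entropy maximal inequality and the small-time moment asymptotics of [4]. The second part uses six lemmas to pass from the characteristic function to its exponent, on frequency intervals tailored to each decay scenario.

We shorten both parts. For the first, we write a random trigonometric sum as an average of translates of another such sum. Jensen's inequality then bounds it, at all frequencies at once, in terms of a single integral. No net, truncation or chaining is needed. For the second, one deterministic inequality covers all frequencies and all candidate estimates. Apart from the Lévy–Khinchine formula and textbook analysis, the proof of the risk bounds uses only Hoeffding's inequality.

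The argument yields the rates of [8] in the setting of that paper, where $\Delta$ is constant or tends to zero. It also covers every other bounded sequence of distances, with one exception: under polynomial decay an extra factor appears when $\Delta$ increases to a critical value. We show by an example that the rate of [8] can fail there. The lower bounds of [8] are not treated.

Section 2 fixes the model and the estimator. Section 3 states the results and discusses the origin of the ideas. The proofs are in Section 4.

## 2 Statistical model and estimator

Let $X$ be a Lévy process with finite variance, observed at $\Delta,2\Delta,\dots,n\Delta=T$. Throughout, $T\ge3$ and $0<\Delta\le D$ for a fixed $D\ge1$. The characteristic function of $X_\Delta$ is $\varphi_\Delta=e^{\Delta\Psi}$, where

$$\Psi(u)=iub+\int\frac{e^{iux}-1-iux}{x^2}\,\nu_\sigma(dx).$$

Here $b=\mathbb E X_1$, and $\nu_\sigma(dx)=\sigma^2\delta_0(dx)+x^2\nu(dx)$ is a finite measure combining the volatility $\sigma$ and the jump measure $\nu$. Its mass is $m=\operatorname{Var}X_1$. Integrands are extended continuously to $x=0$. With $\mathcal F\mu(u)=\int e^{iux}\mu(dx)$ we have

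$$\Psi'(u)=ib+i\int\frac{e^{iux}-1}{x}\,\nu_\sigma(dx),\qquad \Psi''=-\mathcal F\nu_\sigma,\qquad|\Psi''|\le m.\tag{2.1}$$

Write $\xi_j=X_{j\Delta}-X_{(j-1)\Delta}$ and $\hat\varphi_{\Delta,T}(u)=n^{-1}\sum_{j=1}^ne^{iu\xi_j}$. Fix $\delta\ge0$ and put

$$\kappa=\tfrac12+\delta,\qquad w(u)=(\log(e+|u|))^{-\kappa},\qquad d_\Delta(\varphi,\psi)=\sum_{k=0}^2\Delta^{-\frac{k\wedge1}2}\sup_{u\in\mathbb R}w(u)\,|\varphi^{(k)}(u)-\psi^{(k)}(u)|.$$

We consider any estimator $(\hat b,\hat\nu_\sigma)$ whose characteristic function $\varphi_{\Delta,T}=\varphi_\Delta(\bullet;\hat b,\hat\nu_\sigma)$ satisfies

$$d_\Delta(\hat\varphi_{\Delta,T},\varphi_{\Delta,T})\le\inf_{(\tilde b,\tilde\nu_\sigma)}d_\Delta\big(\hat\varphi_{\Delta,T},\varphi_\Delta(\bullet;\tilde b,\tilde\nu_\sigma)\big)+\varepsilon_T,\qquad\varepsilon_T=O(\Delta^{1/2}T^{-1/2}).\tag{2.2}$$

This includes the estimators of [8], for which $\delta>0$ and $\varepsilon_T=o(\Delta^{1/2}T^{-1/2})$.

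For $s>0$, let $F_s$ consist of the continuous $f\in L^1(\mathbb R)$ with $\int|\mathcal Ff(u)|(1+|u|)^s\,du<1$. The loss is $\ell_s(\tilde\nu_\sigma,\nu_\sigma)=\sup_{f\in F_s}|\int f\,d\tilde\nu_\sigma-\int f\,d\nu_\sigma|$. Fourier inversion gives

$$\ell_s(\tilde\nu_\sigma,\nu_\sigma)\le\sup_{u\in\mathbb R}\,(1+|u|)^{-s}\,|\mathcal F\tilde\nu_\sigma(u)-\mathcal F\nu_\sigma(u)|.\tag{2.3}$$

The symbol $\lesssim$ hides constants which may depend on the law of $X_1$, on $D$ and on the fixed parameters in the assumptions. They never depend on $T$, $\Delta$, $u$ or the candidate $(\tilde b,\tilde\nu_\sigma)$.

## 3 Rates of the estimation procedure

### 3.1 The empirical characteristic function

Consider the normalised processes

$$C^{(k)}_{\Delta,T}=n^{1/2}\Delta^{-\frac{k\wedge1}2}\big(\hat\varphi_{\Delta,T}-\varphi_\Delta\big)^{(k)}.$$

**3.1 Theorem.** *Let $k\in\mathbb N_0$ and $\mathbb E|X_1|^{2k+\gamma}<\infty$ for some $\gamma>0$. Then*

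$$\sup_{n\ge1,\ \Delta\le D}\ \mathbb E\Big[\sup_{u\in\mathbb R}\frac{|C^{(k)}_{\Delta,T}(u)|^2}{\log(e+|u|)}\Big]<\infty.$$

This contains [8, Theorem 3.1], which bounds the first moment and requires $\delta>0$.

### 3.2 Risk bounds

The two decay scenarios are the following, each required for all $u\in\mathbb R$:

$$|\varphi_\Delta(u)|\ge Ce^{-\Delta c|u|^\alpha}\qquad(C,c>0,\ 0\le\alpha\le2),\tag{3.1}$$

$$|\varphi_\Delta(u)|\ge C(1+|u|)^{-\Delta\beta}\qquad(C>0,\ \beta\ge0).\tag{3.2}$$

**3.2 Theorem.** *Let $\mathbb E|X_1|^{4+\gamma}<\infty$ for some $\gamma>0$, and let $(\hat b,\hat\nu_\sigma)$ satisfy (2.2). Then, uniformly in $0<\Delta\le D$, we have $\mathbb E|\hat b-b|\lesssim T^{-1/2}$ and the following bounds.*

*a) Under (3.1),*

$$\mathbb E\,\ell_s(\hat\nu_\sigma,\nu_\sigma)\lesssim\Big(\frac{\log T}\Delta\Big)^{-s/\alpha}\vee T^{-1/2},$$

*where the first term is omitted if $\alpha=0$. The rate is $T^{-1/2}$ if $\Delta=O(T^{-\alpha/(2s)}\log T)$.*

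*b) Under (3.2),*

$$\mathbb E\,\ell_s(\hat\nu_\sigma,\nu_\sigma)\lesssim\begin{cases}\big(T^{-1/2}(\log T)^\kappa\big)^{s/(\Delta\beta)},&\Delta\beta\ge s,\\[3pt] T^{-1/2}\big(\log T\wedge(s-\Delta\beta)^{-1}\big)^\kappa,&\Delta\beta<s.\end{cases}$$

*In particular, suppose that $\Delta=\Delta_T$ is constant, or tends to zero, or more generally satisfies $\Delta_T\beta\notin(s-\eta,s)$ for some $\eta>0$ and all large $T$. Then*

$$\mathbb E\,\ell_s(\hat\nu_\sigma,\nu_\sigma)=O\Big(T^{-\frac s{2\Delta\beta}}(\log(e+T))^{\frac{s(1/2+\delta)}{\Delta\beta}}\vee T^{-1/2}\Big),\tag{3.3}$$

*where the first term is omitted if $\beta=0$. For such sequences the rate is $T^{-1/2}$ when $\Delta_T\beta<s$.*

Markov's inequality turns these bounds into the $O_{\mathbb P}$-statements of [8, Theorem 3.2].

### 3.3 Discussion

The introduction of [8] takes $\Delta$ to be constant or to tend to zero, but the theorem there does not repeat this convention. The next result shows that (3.3) cannot be read as a claim about all bounded sequences, even in probability. It plays no role in the proof of Theorem 3.2.

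**3.3 Proposition.** *Let $\varphi_\Delta(u)=(1-iu)^{-\Delta}$, so that $X$ is a Gamma process and (3.2) holds with $C=\beta=1$. Let $s=1$. There are sequences $\Delta\uparrow1$ and $T\to\infty$, and estimators satisfying (2.2) with $\varepsilon_T=o(\Delta^{1/2}T^{-1/2})$, such that the rate in (3.3) is $T^{-1/2}$ but $T^{1/2}\ell_1(\hat\nu_\sigma,\nu_\sigma)$ is not bounded in probability.*

The devices used below have precedents.

- Bounding a random trigonometric sum through the integral of its exponential is the method of Salem, Zygmund and Kahane [7].
- Representing a process as a fractional integral of a rougher one is the factorisation method of [3].
- Our use of Jensen's inequality is the change of measure behind PAC-Bayesian bounds [1]. It is applied to suprema in [12], for instance.
- Expansions in $(\hat\varphi_{\Delta,T}-\varphi_\Delta)/\varphi_\Delta$ are standard for spectral estimators [11]. A pointwise bound resembling Lemma 4.3 is given for a pilot estimator in [9, Proposition 5.1].
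- Lemma 4.1 is a known fact [4], proved here by the easy half of Rosenthal's inequality. A Cauchy–Schwarz estimate like the one in Lemma 4.4 is used in quadratic hedging [2].

We have not found the combination of the first three ideas in Lemma 4.2 in the literature on empirical characteristic functions.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Let $R_1,R_2,\dots$ be independent uniform signs, independent of everything else. Hoeffding's inequality [6] states that $\mathbb P(|\sum_jR_jc_j|>y)\le2e^{-y^2/(2V)}$ for $y>0$ and real $c_j$ with $\sum_jc_j^2\le V$.

**4.1 Lemma.** *If $p\ge2$ and $\mathbb E|X_1|^p<\infty$, then $\mathbb E|X_\Delta|^p\lesssim\Delta$.*

*Proof.* Put $Y=X-X'$, where $X'$ is an independent copy of $X$. Let $N=\lceil D/\Delta\rceil$, so that $1\le N\Delta\le2D$. The first $N$ increments $\eta_j$ of $Y$ over steps of length $\Delta$ are i.i.d. and symmetric, and

$$\sum_j|\eta_j|^p\le\Big(\sum_j\eta_j^2\Big)^{p/2}\le\mathbb E_R\Big|\sum_jR_j\eta_j\Big|^p.$$

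Hence $N\,\mathbb E|Y_\Delta|^p\le\mathbb E|Y_{N\Delta}|^p$. Adding an independent centred variable does not decrease the $p$-th absolute moment. Therefore

$$\mathbb E|X_\Delta-b\Delta|^p\le\mathbb E|Y_\Delta|^p\le\Delta\,\mathbb E|Y_{2D}|^p.$$

Finally $|b\Delta|^p\lesssim\Delta$. ∎

**4.2 Lemma.** *For each $a>0$ there is a constant $K_a$ such that, for all $n$, $x_j\in\mathbb R$ and $z_j\in\mathbb C$,*

$$\mathbb E\Big[\sup_{u\in\mathbb R}\frac{|\sum_{j=1}^nR_jz_je^{iux_j}|^2}{\log(e+|u|)}\Big]\le K_aV,\qquad V:=\sum_{j=1}^n|z_j|^2(1+x_j^2)^a.$$

*Proof.* Assume $V>0$ and call the random sum $f(u)$. Let $G$ be independent of the signs, with the Gamma density $g(t)=t^{a-1}e^{-t}/\Gamma(a)$, $t>0$. Since $\mathbb Ee^{ixG}=(1-ix)^{-a}$,

$$f(u)=\mathbb E_GF(u+G),\qquad\text{where }F(v)=\sum_jR_jz_j(1-ix_j)^ae^{ivx_j}.$$

The squared moduli of the terms of $F(v)$ add up to $V$. Put $Q(v)=|F(v)|^2/(8V)$. Hoeffding's inequality for the real and imaginary parts gives $\mathbb P(Q(v)>y)\le4e^{-2y}$, and so $\mathbb Ee^{Q(v)}\le5$. Thus

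$$W:=\int_{\mathbb R}\frac{e^{Q(v)}}{(1+|v|)^2}\,dv\qquad\text{satisfies}\qquad W\ge2,\quad\mathbb EW\le10.$$

Apply Jensen's inequality to the square and then to the logarithm. For every $u$,

$$\begin{aligned}\frac{|f(u)|^2}{8V}\le\mathbb E_GQ(u+G)&=\mathbb E_G\log\frac{e^{Q(u+G)}}{(1+|u+G|)^2g(G)}+\mathbb E_G\log\big((1+|u+G|)^2g(G)\big)\\&\le\log W+2\log(1+|u|)+c_a.\end{aligned}$$

Here we used $1+|u+G|\le(1+|u|)(1+G)$, and $c_a=\mathbb E\log\big((1+G)^2g(G)\big)$ is finite. The supremum in the lemma is therefore at most $8V(\log W+2+|c_a|)$, and $\mathbb E\log W\le\log10$. ∎

*Proof of Theorem 3.1.* Let $(\xi_j')$ be an independent copy of $(\xi_j)$. By Jensen's inequality, replacing the centring in $C^{(k)}_{\Delta,T}$ by the corresponding sum over the $\xi_j'$ can only increase the expectation in question. The resulting summands are symmetric, so they may be multiplied by the signs $R_j$. Split the sum into its two halves and apply Lemma 4.2 conditionally, with $x_j=\xi_j$, $z_j=(i\xi_j)^k$ and $a=\gamma/2$. This gives

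$$\mathbb E\Big[\sup_u\frac{|C^{(k)}_{\Delta,T}(u)|^2}{\log(e+|u|)}\Big]\le4K_{\gamma/2}\,\Delta^{-(k\wedge1)}\,\mathbb E\big[X_\Delta^{2k}(1+X_\Delta^2)^{\gamma/2}\big].$$

For $k\ge1$ the right-hand side is bounded by Lemma 4.1, with $p=2k$ and $p=2k+\gamma$. For $k=0$ use the same lemma with $p=2\vee\gamma$. ∎

For $k=0$ the theorem also holds without our standing assumption of finite variance, because $\mathbb E|X_1|^\gamma<\infty$ implies $\mathbb E\sup_{t\le D}|X_t|^\gamma<\infty$ [10, Theorem 25.18]. We do not need this.

### 4.2 Proof of Theorem 3.2

Errors at frequency $u$ are amplified by the factor

$$A(u):=\frac{1+\Delta|\Psi'(u)|^2}{w(u)|\varphi_\Delta(u)|}\ge1.$$

**4.3 Lemma.** *For any $(\tilde b,\tilde\nu_\sigma)$, put $\psi=\varphi_\Delta(\bullet;\tilde b,\tilde\nu_\sigma)$ and $\tau=\Delta^{-1/2}d_\Delta(\psi,\varphi_\Delta)$. Then $|\tilde b-b|\le\tau$ and*

$$|\mathcal F\tilde\nu_\sigma(u)-\mathcal F\nu_\sigma(u)|\lesssim(1+\tau)\wedge\tau A(u),\qquad u\in\mathbb R.$$

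*Proof.* The difference $h=\psi-\varphi_\Delta$ satisfies $|h|\le\Delta^{1/2}\tau/w$ and $|h'|,|h''|\le\Delta\tau/w$. The first claim follows from $h'(0)=i\Delta(\tilde b-b)$ and $w(0)=1$. A variance is at most the second moment, so

$$\Delta\tilde\nu_\sigma(\mathbb R)\le|\psi''(0)|\le\mathbb EX_\Delta^2+\Delta\tau\lesssim\Delta(1+\tau).$$

This proves the bound $1+\tau$.

Now let $\rho=h/\varphi_\Delta$. Then

$$\rho'=\frac{h'-\Delta\Psi'h}{\varphi_\Delta},\qquad\rho''=\frac{h''-2\Delta\Psi'h'+(\Delta^2\Psi'^2-\Delta\Psi'')h}{\varphi_\Delta}.$$

Since $|h^{(k)}|\lesssim\Delta^{k/2}\tau/w$ and $|\Psi''|\le m$, there is a constant $K$ with

$$|\rho^{(k)}|\le K\Delta^{k/2}\tau A,\qquad k=0,1,2.$$

Fix $u$. If $K\tau A(u)>1/2$, then $1+\tau\lesssim\tau A(u)$ and we are done. Otherwise $|1+\rho(u)|\ge1/2$. Differentiating the logarithm of $1+\rho=\psi/\varphi_\Delta$ twice and using (2.1), we obtain at $u$

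$$\Delta\,|\mathcal F\tilde\nu_\sigma-\mathcal F\nu_\sigma|=\Big|\frac{\rho''}{1+\rho}-\frac{\rho'^2}{(1+\rho)^2}\Big|\le2K\Delta\tau A+4K^2\Delta\tau^2A^2\le4K\Delta\tau A.\qquad∎$$

**4.4 Lemma.** *We always have $A\lesssim w^{-1}|\varphi_\Delta|^{-2}$. Under (3.2) we have $A\lesssim w^{-1}|\varphi_\Delta|^{-1}$.*

*Proof.* Put

$$q(u)=\Delta^{-1}\log\frac1{|\varphi_\Delta(u)|}=\int\frac{1-\cos ux}{x^2}\,\nu_\sigma(dx).$$

The Cauchy–Schwarz inequality in (2.1) gives $|\Psi'-ib|^2\le2mq$. Hence

$$1+\Delta|\Psi'|^2\lesssim1+\log(1/|\varphi_\Delta|)\le1/|\varphi_\Delta|.$$

Next, (2.1), the identity $\int_0^\infty(1-\cos vx)v^{-2}\,dv=\pi|x|/2$ and Tonelli's theorem yield

$$|\Psi'-ib|\le2\int\frac{\nu_\sigma(dx)}{|x|}=\frac4\pi\int_0^\infty\frac{q(v)}{v^2}\,dv.$$

For $v\le\Delta^{-1/2}$ use $q(v)\le mv^2/2$. For larger $v$ use $q(v)\le\Delta^{-1}\log(1/C)+\beta\sqrt v$, which follows from (3.2). The integral is then $\lesssim\Delta^{-1/2}$, so $\Delta|\Psi'|^2\lesssim1$. ∎

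*Proof of Theorem 3.2.* Let $\tau=\Delta^{-1/2}d_\Delta(\varphi_{\Delta,T},\varphi_\Delta)$. By (2.2), the triangle inequality and Theorem 3.1,

$$\mathbb E\tau\le\Delta^{-1/2}\big(2\,\mathbb E\,d_\Delta(\hat\varphi_{\Delta,T},\varphi_\Delta)+\varepsilon_T\big)\lesssim T^{-1/2}.$$

Lemma 4.3 now gives the bound for $\hat b$. Since $(1+\tau)\wedge\tau A\le(1+T^{1/2}\tau)(1\wedge T^{-1/2}A)$, that lemma and (2.3) also give

$$\mathbb E\,\ell_s(\hat\nu_\sigma,\nu_\sigma)\lesssim\sup_{u\in\mathbb R}H(u),\qquad H(u):=(1+|u|)^{-s}\big(1\wedge T^{-1/2}A(u)\big).$$

For $|u|>T^{1/(2s)}$ we have $H(u)\le T^{-1/2}$, which is within all the asserted bounds. So let $|u|\le T^{1/(2s)}$, where $w(u)^{-1}\lesssim(\log T)^\kappa$.

a) Put $y=\Delta|u|^\alpha$. Lemma 4.4 gives $A(u)\lesssim e^{2cy}/w(u)$. If $y\le D$, which always holds for $\alpha=0$, then

$$H(u)\lesssim T^{-1/2}(1+|u|)^{-s}/w(u)\lesssim T^{-1/2}.$$

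If $y>D$, then

$$H(u)\lesssim(\Delta/y)^{s/\alpha}\big(1\wedge T^{-1/2}e^{2cy}(\log T)^\kappa\big)\lesssim(\Delta/\log T)^{s/\alpha}.$$

Indeed, the first factor suffices when $y\ge(\log T)/(8c)$. For smaller $y$ the first factor is at most $\Delta^{s/\alpha}$ and the second is at most $T^{-1/4}(\log T)^\kappa$.

b) Put $\theta=\Delta\beta$. Lemma 4.4 gives $A(u)\lesssim(1+|u|)^\theta/w(u)$. If $\theta\ge s$, the inequality $1\wedge x\le x^{s/\theta}$ yields

$$H(u)\lesssim\big(T^{-1/2}(\log T)^\kappa\big)^{s/\theta}.$$

If $\theta<s$, put $l=\log(1+|u|)\lesssim\log T$. Then

$$H(u)\lesssim T^{-1/2}e^{-(s-\theta)l}(1+l)^\kappa\lesssim T^{-1/2}\big(\log T\wedge(s-\theta)^{-1}\big)^\kappa.$$

The remaining assertions of the theorem are special cases of these bounds. ∎

### 4.3 Proof of Proposition 3.3

We construct two admissible estimators which are far apart. Here $\nu_\sigma(dx)=xe^{-x}\,dx$ on $(0,\infty)$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(1,2)$. For large $\lambda$ put

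$$\Delta=1-\frac1{\log\lambda},\qquad f(x)=\chi(x)\cos\lambda x,\qquad t=T^{-1/2}\lambda(\log\lambda)^{\kappa/2}.$$

Take $T$ so large that $t\le1$. Let $(\hat b,\hat\nu_\sigma)$ satisfy (2.2) with $\varepsilon_T=1/T$, and define

$$\tilde\nu_\sigma=(1+tf)\,\hat\nu_\sigma,\qquad\tilde b=\hat b+t\int\frac{f(x)}x\,\hat\nu_\sigma(dx).$$

The corresponding characteristic function is $\psi=\varphi_{\Delta,T}\,e^{t\Delta\hat P}$, where

$$\hat P(u)=\int(e^{iux}-1)x^{-2}f(x)\,\hat\nu_\sigma(dx).$$

Define $P$ in the same way from $\nu_\sigma$.

First keep $\lambda$ fixed and let $T\to\infty$. By Section 4.2, $\hat\nu_\sigma(\mathbb R)=O_{\mathbb P}(1)$, and both $d_\Delta(\varphi_{\Delta,T},\varphi_\Delta)$ and $\ell_1(\hat\nu_\sigma,\nu_\sigma)$ tend to zero in probability. Hence, for $k\le2$, the supremum norms of $\varphi^{(k)}_{\Delta,T}$ and $\hat P^{(k)}$ are $O_{\mathbb P}(1)$, and $\hat P^{(k)}\to P^{(k)}$ locally uniformly in probability. As $w$ vanishes at infinity, expanding the exponential gives, in probability,

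$$t^{-1}d_\Delta(\psi,\varphi_{\Delta,T})\to d_\Delta(\Delta\varphi_\Delta P,0),\qquad t^{-1}\int f\,d(\tilde\nu_\sigma-\hat\nu_\sigma)\to\int f^2\,d\nu_\sigma.$$

We estimate these limits with constants independent of $\lambda$. For $k\le2$ we have $|P^{(k)}|\lesssim1$ everywhere, and two integrations by parts give $|P^{(k)}(u)|\lesssim\lambda^{-2}$ for $|u|\le\lambda/2$. Also $|\varphi_\Delta^{(k)}(u)|\lesssim(1+|u|)^{-\Delta}$ and $\lambda^{-\Delta}=e/\lambda$. So the first limit is $\lesssim\lambda^{-1}(\log\lambda)^{-\kappa}$. The second limit is bounded away from zero for large $\lambda$, while $\int|\mathcal Ff(u)|(1+|u|)\,du\lesssim\lambda$.

Consequently there is a constant $K$, independent of $\lambda$, such that with probability tending to one

$$d_\Delta(\psi,\varphi_{\Delta,T})\le KT^{-1/2}(\log\lambda)^{-\kappa/2},\qquad\ell_1(\tilde\nu_\sigma,\hat\nu_\sigma)\ge K^{-1}T^{-1/2}(\log\lambda)^{\kappa/2}.\tag{4.1}$$

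Now let $\lambda\uparrow\infty$ along a sequence, and choose $T\ge e^\lambda$ so large that (4.1) holds with probability at least $1-1/\lambda$. Reset $(\tilde b,\tilde\nu_\sigma)$ to $(\hat b,\hat\nu_\sigma)$ on the observable event where the first inequality fails. Both estimators then satisfy (2.2) with $\varepsilon_T=o(\Delta^{1/2}T^{-1/2})$. Since $T^{1/2}\ell_1(\tilde\nu_\sigma,\hat\nu_\sigma)\to\infty$ in probability, they cannot both have loss $O_{\mathbb P}(T^{-1/2})$.

Finally, $1+1/\log\log T\le1/\Delta\le2$. The first term in (3.3) is therefore at most

$$T^{-1/2}\exp\Big(-\frac{\log T}{2\log\log T}\Big)(\log(e+T))^{2\kappa}=o(T^{-1/2}).\qquad∎$$
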